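# A simple deterministic streaming algorithm for approximating distance to monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumovitz and Saks proved that the distance to monotonicity of a sequence of $n$ integers from $\{1,\dots,m\}$ can be approximated within a factor $1+\varepsilon$ by a deterministic one-pass algorithm in polylogarithmic space. We give a short, self-contained proof of their theorem. Our algorithm is a version of patience sorting in which counters decide which entries to forget. For $0<\varepsilon\le1$ it stores $O(\frac1\varepsilon\log^3 n)$ words of $O(\log(nm/\varepsilon))$ bits and performs $O(\frac1\varepsilon n\log^2 n)$ additions and comparisons, improving both of the original bounds. A small modification attains the same bounds when $n$ is not known in advance.

## 1 Introduction

Given a sequence $f:[n]\to[m]$, where $[n]=\{1,\dots,n\}$, let $\mathbf{LIS}(f)$ be the length of its longest strictly increasing subsequence. The *distance to monotonicity* $\mathbf{DM}(f)=n-\mathbf{LIS}(f)$ counts the entries that such a subsequence leaves out. We want to estimate $\mathbf{DM}(f)$ within a factor $1+\varepsilon$ while reading $f$ once, from left to right, with little memory.

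**Previous Results.** Patience sorting finds $\mathbf{LIS}(f)$ in $O(n\log n)$ time by recording, for each length $a$, the smallest value that ends an increasing subsequence of that length [1; 5]. Its table can have linear size, and linear space is necessary for an exact answer in one pass [7]. For fixed $\varepsilon$, Gopalan, Jayram, Krauthgamer and Kumar [7] obtained deterministic $(1+\varepsilon)$-approximations to both $\mathbf{LIS}$ and $\mathbf{DM}$ in roughly $\sqrt n$ space. For $\mathbf{LIS}$, deterministic algorithms cannot do essentially better [3; 6].

For $\mathbf{DM}$, polylogarithmic space was achieved with factor $4+\varepsilon$ in [7], and deterministically with factor $2+o(1)$ in [3]. Saks and Seshadhri [11] reached factor $1+\varepsilon$ with $O(\frac1\varepsilon\log^2 n)$ words, by running a dynamic program that forgets its entries at random.

Naumovitz and Saks [10] then reached $1+\varepsilon$ deterministically, in space $O(\frac1{\varepsilon^2}\log^5 n\log m)$ and time $O(\frac1{\varepsilon^3}n\log^6 n)$. They attach a matrix of approximate distances to each node of a binary tree of subintervals, and repeatedly merge and shrink these matrices. To bound the sizes of the matrices, they construct companion matrices of subsequences and maintain an invariant called coherence. They also prove a deterministic space lower bound of $\Omega(\frac1\varepsilon\log^2 n)$. We know of no later simplification of their upper bound.

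**Our Contributions.** We prove the upper bound of [10], with smaller space and time, using a single table and a three-step update rule. The proof consists of four short lemmas and relies on no outside result.

The algorithm assigns to each entry a *height*, a lower bound on the length of the longest increasing subsequence ending there. The analysis in [11] uses randomness to ensure that some entry of a fixed optimal subsequence is remembered from every recent stretch in which that subsequence is dense. We observe that the remembered entry need not belong to the optimal subsequence: any entry with small enough value and large enough height will do. If many recent entries qualify, then many of their heights fall into a single dyadic block, and frequently hit blocks can be tracked deterministically.

The tools are borrowed. The plan of a forgetful dynamic program, with its errors charged to stretches where the optimum is sparse, is due to Saks and Seshadhri [11]. Our counters are a form of the lossy counting of Manku and Motwani [8], a relative of the Misra–Gries algorithm [9], and Lemma 4.4 adapts the space bound of [8]. Frequency counting over a hierarchy appears in [2], and our blocks are those of Fenwick's tree [4]. What we add is the use of these counters on the heights computed by the algorithm itself, and the resulting analysis in Lemmas 4.2 and 4.3.

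## 2 Preliminaries

Fix $f:[n]\to[m]$ with $n,m\ge2$. We write $\log$ for the base 2 logarithm and set $L=\lfloor\log n\rfloor+1$. It is convenient to append a final entry $f(n+1)=\infty$.

- A set $J\subseteq[n+1]$ is *monotone* if $f$ is strictly increasing on $J$.
- For $t\in[n+1]$, $\ell(t)$ is the largest size of a monotone set with maximum element $t$. Thus $\mathbf{DM}(f)=n+1-\ell(n+1)$.
- For an integer $a\ge1$, the *block* $B_a$ is $\{a,a+1,\dots,a+2^j-1\}$, where $2^j$ is the largest power of 2 dividing $a$.

**Proposition 2.1.**

1. *Each $h\in[n]$ lies in at most $L$ blocks.*
2. *For each $b\ge1$, the set $\{b,b+1,\dots\}$ can be partitioned into blocks of distinct sizes. At most $L$ of these meet $[n]$.*

*Proof.* A block $B_a$ that meets $[n]$ has $|B_a|\le a\le n$, so it has one of $L$ possible sizes. The blocks of size $2^j$ start at the odd multiples of $2^j$ and are therefore disjoint, which gives (1). For (2), start with $B_b$ and follow each block $B_a$ by $B_{a+|B_a|}$. Since $a+|B_a|$ is an even multiple of $|B_a|$, the size at least doubles each time. □

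## 3 The Streaming Algorithm

The algorithm has an integer parameter $k>L$. It maintains a table of *records*, initially empty. A record has a *label* $a$, a *value* $v_a$ and a *balance* $c_a$, and no two records share a label. As in patience sorting, record $a$ certifies an increasing subsequence of length at least $a$ ending in the value $v_a$. The balance determines how long the record is kept.

In round $t=1,\dots,n$, the algorithm reads $f(t)$ and does the following.

1. **Query.** Set the *height* $h(t)$ to $1+a$, where $a$ is the largest label in the table with $v_a<f(t)$. If there is no such label, set $h(t)=1$.
2. **Deposit.** For every $a$ with $h(t)\in B_a$, first create record $a$ with $v_a=f(t)$ and $c_a=0$ if it is absent. Then set $v_a\leftarrow\min(v_a,f(t))$ and $c_a\leftarrow c_a+k$.
3. **Pay.** Subtract 1 from every balance, and delete the records whose balance is now 0.

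In round $n+1$ it performs only the query, and outputs $n+1-h(n+1)$. Past heights are used in the analysis but are not stored.

**Theorem 3.1 (Main Theorem).** *Let $0<\varepsilon\le1$ and $k=\lceil(1+1/\varepsilon)L\rceil$. On every input $f:[n]\to[m]$, the output of the algorithm lies between $\mathbf{DM}(f)$ and $(1+\varepsilon)\mathbf{DM}(f)$. The algorithm uses $O(\frac1\varepsilon\log^3 n\,\log(nm/\varepsilon))$ bits of space and $O(\frac1\varepsilon n\log^2 n)$ time.*

As in [10], an addition or comparison costs one unit of time. For $\varepsilon>1$, run the algorithm with $\varepsilon=1$. Since $\log(nm/\varepsilon)=O(\frac1\varepsilon\log n\log m)$, our space bound is $O(\frac1{\varepsilon^2}\log^4 n\log m)$. Hence Theorem 3.1 gives the approximation, space and time guarantees of the main theorem of [10].

## 4 Proof of the Main Theorem

Let $\delta=L/k<1$. We say that an index $i\in[n]$ *funds* the label $a$ if $h(i)\in B_a$. Note that this implies $h(i)\ge a$.

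**Lemma 4.1.** *For every $t\in[n+1]$ we have $h(t)\le\ell(t)$. In particular, $h(t)\le t$.*

*Proof.* We use induction on $t$. The claim is clear if $h(t)=1$. Otherwise $h(t)=a+1$ for a record with $v_a<f(t)$, and $v_a=f(i)$ for some $i<t$ that funded $a$. Hence $\ell(t)\ge\ell(i)+1\ge h(i)+1\ge a+1$. □

Say that $t$ *misses* an earlier index $i$ if $f(i)<f(t)$ and yet $h(i)\ge h(t)$. Exact patience sorting has no misses. The next lemma shows that ours are sparse in every window ending at $t$.

**Lemma 4.2.** *For $0\le s<t\le n+1$, the index $t$ misses at most $\delta(t-s-1)$ of the indices strictly between $s$ and $t$.*

*Proof.* The heights of the missed indices lie between $h(t)$ and $n$. By Proposition 2.1(2), they are covered by at most $L$ blocks $B_a$, each with $a\ge h(t)$. Fix one of these labels $a$. Suppose it is funded by $r\ge1$ missed indices between $s$ and $t$, and let $i$ be the last of them.

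After the deposit in round $i$ we have $v_a\le f(i)<f(t)$, and the value of a record never increases. If this record survived until round $t$, the query would give $h(t)>a$, a contradiction. So it is deleted in some round $u$ with $i\le u<t$.

Regard the balance of an absent record as 0. During rounds $s+1,\dots,u$, the label $a$ receives at least $rk$, pays at most 1 per round, and ends with balance 0. Therefore $rk\le t-s-1$. Summing over the at most $L$ labels proves the lemma. □

**Lemma 4.3.** *For every $t\in[n+1]$ we have $t-\ell(t)\ge(1-\delta)(t-h(t))$.*

*Proof.* Set $h(0)=\ell(0)=0$, so that the inequality holds for $t=0$, and use induction. Given $t\ge1$, let $J$ be a monotone set of size $\ell(t)$ with maximum element $t$. Let $s$ be the largest element of $J\cup\{0\}$ with $h(s)<h(t)$, so that $s<t$.

At most $\ell(s)$ elements of $J$ are at most $s$. By the choice of $s$, every element of $J$ strictly between $s$ and $t$ is missed by $t$. Lemma 4.2 therefore gives
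$$\ell(t)\le\ell(s)+\delta(t-s-1)+1.$$
Using the induction hypothesis for $s$, and then $h(s)+1\le h(t)$, we get
$$
\begin{aligned}
t-\ell(t)&\ge (s-\ell(s))+(1-\delta)(t-s-1)\\
&\ge(1-\delta)(t-1-h(s))\\
&\ge(1-\delta)(t-h(t)).\qquad\square
\end{aligned}
$$

**Lemma 4.4.** *At the end of any round $t\le n$, the table has at most $kL(1+\ln n)$ records.*

*Proof.* Give each index $i\le t$ the weight $1/(t-i+1)$. The total weight is at most $1+\ln n$.

Consider a record $a$ in the table, and let $s$ be the round in which it was most recently created. It has paid $t-s+1$ since then, so it was funded by at least $(t-s+1)/k$ of the indices $s,\dots,t$. Each of these has weight at least $1/(t-s+1)$. Thus the indices funding $a$ have total weight at least $1/k$.

By Proposition 2.1(1), each index funds at most $L$ labels. Summing over all records, we find that their number, divided by $k$, is at most $L(1+\ln n)$. □

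*Proof of Theorem 3.1.* The choice of $k$ gives $1/(1-\delta)\le1+\varepsilon$. Lemmas 4.1 and 4.3 with $t=n+1$ then show that
$$\mathbf{DM}(f)\le n+1-h(n+1)\le(1+\varepsilon)\mathbf{DM}(f).$$

A round creates at most $L$ records, so by Lemma 4.4 the table always has $O(\frac1\varepsilon\log^3 n)$ records. Labels are at most $n$, values are at most $m$, and balances are at most $kn$. Each record thus fits in $O(\log(nm/\varepsilon))$ bits, which gives the space bound.

For the time bound, keep the table as a list sorted by label. The labels funded by $t$ are the partial sums of the binary expansion of $h(t)$, taken from the largest power of 2 downward. With the powers of 2 up to $n$ stored, they can be listed in order using $O(L)$ additions and comparisons. Each of the three steps is then one scan of the list. So a round takes time $O(L)$ plus a constant for each payment made in it, and the final query is one more scan. The number of payments cannot exceed the total amount deposited, which is at most $nkL$. The running time is therefore $O(nkL)=O(\frac1\varepsilon n\log^2 n)$. □

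## 5 Algorithm for unknown input length

The algorithm never refers to $m$, but it needs $n$ to choose $k$. The modification in [10] that removes knowledge of $n$ increases the exponent of $\log n$ slightly. Here no such increase is needed.

**Theorem 5.1.** *For $0<\varepsilon\le1$, the guarantees of Theorem 3.1 can be achieved by a deterministic one-pass algorithm that is not given $n$ or $m$.*

*Proof.* Let $K=\lceil1+1/\varepsilon\rceil$, and let $L_t$ be the least power of 2 that is at least $\lfloor\log t\rfloor+1$. Make each deposit $K$ instead of $k$, and each payment in round $t$ equal to $1/L_t$ instead of 1. Since $L_{t-1}$ divides $L_t$, balances in round $t$ are multiples of $1/L_t$ and never become negative. We store them as integers in this unit, doubling them whenever $L_t$ doubles. Lemma 4.1 is unaffected.

For Lemma 4.2, partition $\{h(t),h(t)+1,\dots\}$ into blocks of distinct sizes. As before, a label of this partition that is funded by $r$ missed indices between $s$ and $t$ pays at least $rK$ during rounds $s+1,\dots,t-1$. A record $a$ present in round $u$ has $|B_a|\le a\le u$. So at most $L_u$ labels of the partition pay in that round, and together they pay at most 1. Hence Lemma 4.2 holds with $\delta=1/K$. Lemma 4.3 follows as before, and again $1/(1-\delta)\le1+\varepsilon$.

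In Lemma 4.4, a record created in round $s$ and still present after round $t$ has paid at least $(t-s+1)/L_t$. The indices funding it thus have total weight at least $1/(KL_t)$. Each index up to $t$ funds at most $L_t$ labels, so there are at most $KL_t^2(1+\ln t)$ records. Each stored balance is at most $nKL_n$.

Finally, the deposits total at most $nKL_n$ and each payment is at least $1/L_n$, so there are at most $nKL_n^2$ payments. Since $L_n=O(\log n)$, the space and time bounds follow. □
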